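\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\lie}[1]{\mathrm{L}_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\spow}[2]{\lceil #1\rfloor^{#2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Flatness Characterizes Competitive Real-Time Tracking for a Class of Two-Input Driftless Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tracking with bounded inputs for analytic, controllable and observable driftless systems with two inputs, two outputs and $n\ge3$ states. The cost is quadratic in the tracking error and its derivative. A causal control law is compared with the best trajectory planned with full knowledge of the reference. This benchmark may use the fraction $1-\eps$ of the input bounds, stays in a compact regular region, and respects a small minimal speed and a small dwell time between reversals. We prove that the ratio of the two costs can be bounded independently of the horizon, for every small $\eps>0$, if and only if the output is flat. For a flat output, the ratio is at most polynomial in $1/\eps$. On references with small benchmark cost, its optimal order is exactly $\eps^{-(2n-5)}$, attained by a feedback with $n-2$ states. For a non-flat output and small $\eps$, the ratio grows at least linearly with the horizon, for any finite preview.
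\end{abstract}

\section{Introduction}
Making the output $y=\varphi(x)$ of a nonlinear system
\begin{equation}
\dot x=f(x,u)
\end{equation}
follow a reference $y_d$ is a basic task of control. Optimal control can handle input bounds and infeasible references, but it needs the whole reference in advance and leads to a two-point boundary-value problem. Flatness-based design \cite{flmr,dr,gks} yields laws
\begin{equation}\label{eq:law}
u=\alpha\big(x,y_d(t),\dot y_d(t),\dots,y_d^{(r)}(t)\big),
\end{equation}
which run in real time, but their guarantees are generally lost when an input saturates.

Buchinger, Hartl, Ecker and Sch\"oberl \cite{source} connect the two approaches for $x$-flat driftless systems with three states and two bounded inputs. For a quadratic cost with suitably related weights, they derive a bang-singular feedback of the form \eqref{eq:law} as a candidate for the optimum. They observe that their Legendre-Clebsch conditions are equivalent to flatness, and they name the $n$-dimensional case as future work. Two questions lie behind this program. How close to the optimum can a law get without knowing the future of the reference? And is flatness needed for this, or is it only convenient? We study both questions in every dimension, with the same cost and arbitrary positive definite weights.

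Our measure is the competitive ratio, the worst-case quotient of the cost of a law and the cost of a benchmark that knows the future. Finite ratios are known for linear systems without input bounds \cite{goel,shi}. Giving the causal player slightly larger bounds than the benchmark is the resource augmentation of \cite{kp}. The closest result known to us concerns the mobile server problem \cite{server}, where a fully actuated point with bounded speed moves in discrete time and pays distance costs. With the speed advantage $1+\eps$, the optimal ratio on the line has order $1/\eps$. Our lower bound for flat outputs adapts the adversary of \cite{server}. Finite $L^p$ gains for saturated integrator chains and for homogeneous systems are studied in \cite{chl,zmr}. Obstructions to asymptotic tracking are derived from the zero dynamics in \cite{grizzle}, and for continuous feedback of nonholonomic systems in \cite{liz}. None of these works characterizes flatness.

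The benchmark used here leaves a margin $\eps$ in the input bounds, stays in a compact regular region, does not stop, and does not reverse arbitrarily fast. Under the assumptions of Section~\ref{sec:prelim}, and for small speed and dwell-time thresholds, we prove that
\begin{itemize}
\item a flat output admits a causal law whose ratio is polynomial in $1/\eps$, uniformly over all horizons and all references, feasible or not,
\item on references with small benchmark cost, the best ratio for a flat output has the exact order $\eps^{-(2n-5)}$, so that without a margin no causal law is optimal up to any constant factor,
\item for every non-flat output and small $\eps$, the ratio grows at least linearly with the horizon, even with finite preview.
\end{itemize}

\section{Notation and Preliminaries}\label{sec:prelim}
We write $\spow{s}{\alpha}=|s|^\alpha\sgn s$ and $\sat s=\max\{-1,\min\{1,s\}\}$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the margin $\eps$, the horizon $T$ or the reference.

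\subsection{Differential Geometry}
Let $\mathcal M$ be a connected analytic manifold of dimension $n\ge3$ with a Riemannian distance $\dist$. We consider
\begin{equation}\label{eq:sys}
\dot x=g_1(x)u^1+g_2(x)u^2,\qquad y=\varphi(x)\in\mathbb R^2,
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item[(A1)] The data are analytic, $g_1,g_2$ are pointwise independent, $\dd\varphi^1\wedge\dd\varphi^2\not\equiv0$, and solutions for bounded inputs exist for all time.
\item[(A2)] \emph{Controllability:} $g_1,g_2$ and their iterated Lie brackets span every tangent space.
\item[(A3)] \emph{Observability:} the differentials of $\varphi^1,\varphi^2$ and of their iterated Lie derivatives along $g_1,g_2$ span the cotangent space on a dense set.
\end{itemize}
We use two classical consequences of (A2). By the Chow--Rashevskii theorem, any two points of a given compact set can be joined in a fixed time, with prescribed input bounds, inside a fixed larger compact set. By Krener's theorem \cite{krener}, from any bracket-generating family near $x_0$ one can select fields $h_1,\dots,h_n$ such that $s\mapsto e^{s_nh_n}\circ\dots\circ e^{s_1h_1}(x_0)$ has rank $n$ at some $s$ with positive entries, as small as desired.

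\subsection{Optimal Control Problem}
An input is \emph{admissible} if it is measurable with values in the rectangle $\mathcal U=\{|u^a|\le u^a_{\max},\ a=1,2\}$. With $e=y_d-y$, the cost of a trajectory is, as in \cite{source},
\begin{equation}\label{eq:cost}
J(x,y_d)=\tfrac12e^{\top}\bar Qe\big|_{t=T}
+\tfrac12\!\int_0^T\!\!\big(e^{\top}Qe+\dot e^{\top}M\dot e\big)\dd t,
\end{equation}
where $\bar Q,Q,M\succ0$. Thus $\sqrt J$ is equivalent to the $H^1$ norm of $e$. We use the standard \emph{compactness property} of input-affine systems: admissible trajectories with a common initial state have a subsequence converging uniformly to an admissible trajectory, and the outputs converge weakly in $H^1$.

\subsection{Differential Flatness}
We call $\varphi$ \emph{flat} if, locally around generic points, $x$ and $u$ are functions of $y$ and finitely many of its derivatives. Flatness of \eqref{eq:sys} is well understood \cite{mr,lr}. We need a normal form that also covers non-flat outputs. As in \cite{trailer}, its coordinates are the direction of the output curve, its curvature, and the arc-length derivatives of the curvature.

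\begin{lemma}\label{lem:form}
There are an integer $0\le k\le n-2$, an open dense set $\mathcal O\subset\mathcal M$, a submersion $z=(y,\theta_1,\dots,\theta_k)$ on $\mathcal O$, and a smooth invertible input transformation $(v,w)=B(x)u$ with the following properties. If $k=0$, then $\dot y=(v,w)$. If $k\ge1$, then $\theta_1$ is an angle and
\begin{equation}\label{eq:form}
\dot y=v\,\tv,\qquad \dot\theta_j=v\,\theta_{j+1}\ \ (j<k),\qquad\dot\theta_k=w,
\end{equation}
where $\tv=(\cos\theta_1,\sin\theta_1)$. The output is flat if and only if $k=n-2$.
\end{lemma}
\begin{proof}
By (A1) and (A2), the matrix $(\lie{g_a}\varphi^i)$ does not vanish identically. If it is invertible somewhere, we take it as $B$ and set $k=0$.

Otherwise, label the inputs so that $\varrho=|\lie{g_1}\varphi|^2\not\equiv0$. On $\{\varrho>0\}$ put
\[
\tilde g_1=\varrho^{-1/2}g_1,\qquad
\tilde g_2=\varrho g_2-(\lie{g_1}\varphi\cdot\lie{g_2}\varphi)g_1 .
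\]
Then $\lie{\tilde g_2}\varphi=0$, and $\lie{\tilde g_1}\varphi=\tv$ defines $\theta_1$. As long as $\lie{\tilde g_2}\theta_j\equiv0$, put $\theta_{j+1}=\lie{\tilde g_1}\theta_j$. Each $\lie{\tilde g_2}\theta_j$ is an analytic function on $\mathcal M$ times a power of $\varrho$. It therefore vanishes identically or is nonzero on an open dense set.

Suppose that $z^{[j]}=(y,\theta_1,\dots,\theta_j)$, $j\ge0$, has full rank on an open dense set, and that $\theta_{j+1}$ is defined. If $\theta_{j+1}$ were a function of $z^{[j]}$ on some open set, then $z^{[j]}$ would move there along the integral curves of a single nonvanishing vector field. A local first integral of that field would contradict (A2). Hence $z^{[j+1]}$ also has full rank on an open dense set. The construction thus ends at some $k\le n-2$ with $\lie{\tilde g_2}\theta_k\not\equiv0$. Let $v$ be the coefficient of $\tilde g_1$ in $\dot x$, let $w=\dot\theta_k$, and let $\mathcal O$ be the set where $\varrho>0$, $\lie{\tilde g_2}\theta_k\ne0$ and $z$ has full rank.

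If $k=n-2$, then $z$ is a local diffeomorphism, and \eqref{eq:form} locally determines $z,v,w$ from the derivatives of $y$ wherever $v\neq0$. If $k<n-2$, nearby states in one fiber of $z$ give the same output when driven by the same $(v,w)$, so $\varphi$ is not flat.
\end{proof}

On $\mathcal O$ we write $\dot x=vf_1+wf_2$. The input constraint becomes $(v,w)\in\mathcal V(x):=B(x)\,\mathcal U$.

\begin{lemma}\label{lem:unique}
Let $\bar x$ be a trajectory in $\mathcal O$ with bounded inputs and $\bar v\ne0$ almost everywhere. Every trajectory $x$ with bounded inputs, the same initial state and the same output equals $\bar x$.
\end{lemma}
\begin{proof}
It suffices to argue shortly after a time at which $x=\bar x$. For $k\geq1$, the equation $v\tv=\bar v\bar\tv$ and continuity give $\theta_1=\bar\theta_1$ and $v=\bar v$. Then \eqref{eq:form} gives $\theta_j=\bar\theta_j$ for all $j$, and $w=\bar w$. For $k=0$, the equality $(v,w)=(\bar v,\bar w)$ is immediate. Both trajectories therefore solve the same differential equation.
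\end{proof}

\section{Problem Statement}
Fix a compact set $K\subset\mathcal O$ with nonempty interior, a speed $\nu>0$ and a dwell time $\tau>0$. For $0\le\eps\le1/4$, a \emph{benchmark} is a trajectory $x^*:[0,T]\to K$ such that
\begin{itemize}
\item $u^*\in(1-\eps)\,\mathcal U$ and $|v^*|\ge\nu$ almost everywhere,
\item $\sgn v^*$ is piecewise constant, and its jumps, called \emph{reversals}, are at least $\tau$ apart.
\end{itemize}
The speed condition is a uniform version of the hypothesis $u^1\neq0$ in \cite{source}. Benchmark inputs need not be continuous. Let $J^*_\eps(x_0,y_d)$ be the infimum of \eqref{eq:cost} over the benchmarks starting at $x_0$, with $\inf\emptyset=\infty$.

For given $T$ and $x_0\in K$, a \emph{law} assigns to each $y_d\in C^\infty([0,T],\mathbb R^2)$ a nonempty set of admissible trajectories from $x_0$, its \emph{responses}. Sets are allowed so that discontinuous feedback is included. The law has \emph{preview} $T_p\ge0$ if, whenever two references agree up to time $t+T_p$, each response to one agrees on $[0,t]$ with some response to the other. It is \emph{causal} if $T_p=0$. This covers \eqref{eq:law} as well as laws with arbitrary memory.

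The \emph{competitive ratio} $\Gamma(\eps,T,T_p)$ is the infimum of all $\Gamma$ for which some law with preview $T_p$ satisfies
\begin{equation}\label{eq:comp}
J(x,y_d)\le\Gamma\,J^*_\eps(x_0,y_d)
\end{equation}
for all $x_0\in K$, all references and all responses. There is no additive constant in \eqref{eq:comp}, so the output of a benchmark has to be tracked exactly. The next lemma records this consequence and lets us use Lipschitz references in the lower bounds.

\begin{lemma}\label{lem:fork}
Let a law with preview $T_p$ satisfy \eqref{eq:comp} whenever $J^*_\eps<\delta$, where $0<\delta\le\infty$. Let $\bar x$ be a benchmark from $x_0$ with output $\bar y$. Let $r$ be a Lipschitz curve with $r=\bar y$ on $[0,t_0+T_p]$ and $J^*_\eps(x_0,r)<\delta$. Then some admissible trajectory $x$ equals $\bar x$ on $[0,t_0]$ and satisfies $J(x,r)\le\Gamma J^*_\eps(x_0,r)$.
\end{lemma}
\begin{proof}
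Extend $\bar y$ and $r$ by their initial value to $t<0$, and mollify them with a kernel supported in $[0,1/i]$. The resulting smooth references $\bar y_i,r_i$ agree on $[0,t_0+T_p]$ and converge in $H^1$. Hence $J^*_\eps(x_0,\bar y_i)\to0$ and $J^*_\eps(x_0,r_i)\to J^*_\eps(x_0,r)$.

Let $x$ be a limit of responses to $r_i$, as given by the compactness property. The cost bound follows from weak lower semicontinuity. On $[0,t_0]$ these responses agree with responses to $\bar y_i$, whose costs tend to zero. So $x$ has the output $\bar y$ on $[0,t_0]$, and Lemma~\ref{lem:unique} applies.
\end{proof}

\section{Main results}
\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let $K\subset\mathcal O$ be compact with nonempty interior. For all sufficiently small $\nu,\tau>0$ and every $T_p\ge0$, the output $\varphi$ is flat if and only if
\[
\sup_{T>0}\Gamma(\eps,T,T_p)<\infty\qquad\text{for every }\eps\in(0,1/4].
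\]
\end{theorem}
\smallskip

This follows from Theorems~\ref{th:nonflat} and~\ref{th:upper} below. We begin with necessity. Its proof makes no stability assumption on the zero dynamics.

\begin{theorem}\label{th:nonflat}
Let $\varphi$ be non-flat, and let $\nu,\tau,\eps$ be sufficiently small. For every $T_p\ge0$ there is $c_p>0$ such that $\Gamma(\eps,T,T_p)\ge c_pT$ for all sufficiently large $T$.
\end{theorem}
\begin{proof}
There are three steps. We construct a back-and-forth cycle, find two states in one fiber of $z$ with different input sets, and let a benchmark drift from one to the other at cost $O(1/T)$.

\emph{Step 1.} Apply Krener's theorem to $f_1\pm f_2$ at an interior point $x_0$ of $K$. For a suitable choice of signs, let $\mathcal E(x,s)$ be the state reached from $x$ when $(v,w)=s_j(1,\pm1)$ is applied on the $j$th of $n$ unit intervals. Then $\partial_s\mathcal E(x_0,s^0)$ is invertible for some small $s^0$ with positive entries. The implicit function theorem gives a neighborhood $\mathcal N$ of $x_0$ and a map $s(x,x')$ on $\mathcal N\times\mathcal N$ with
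\begin{gather*}
\mathcal E(x,s(x,x'))=\mathcal E(x',s^0),\\
|s(x,x')-s^0|\le C\dist(x,x').
\end{gather*}
The \emph{cycle} from $x$ to $x'$ first applies the input with parameter $s(x,x')$. It then applies the negated and time-reversed input with parameter $s^0$. It lasts $2n$ and ends at $x'$.

We take $s^0$ and $\mathcal N$ so small that all cycles stay in $K$, use inputs in $\frac12\mathcal U$, and have $|v|\ge\frac12\min_js^0_j$. For small $\nu$ and $\tau$, concatenations of cycles are benchmarks. We also take $\mathcal N$ to be a box in coordinates that include $z$.

\emph{Step 2.} The fibers of $z$ in $\mathcal N$ are connected and have dimension $n-2-k>0$. Suppose that $\mathcal V$ were constant on each of them. A rectangle has finitely many linear symmetries, so $B$ would be constant on the fibers as well. All iterated Lie derivatives of $\varphi$ would then be functions of $z$ on $\mathcal N$, contrary to (A3).

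Hence there are $x_a,x_b\in\mathcal N$ with $z(x_a)=z(x_b)$ and $\mathcal V(x_b)\not\subset\mathcal V(x_a)$. Choose
\[
(v_b,w_b)\in\operatorname{int}\mathcal V(x_b)\setminus\mathcal V(x_a),\qquad v_b\ne0 .
\]
Apply this constant input for a short time $\tau_1$. From $x_b$ it generates a benchmark arc, provided that $\nu,\tau,\eps$ are small. From $x_a$ it generates an arc in $\mathcal O$ that is not admissible.

\emph{Step 3.} Put $N_p=\lceil T_p/(2n)\rceil$ and $N=\lfloor (T-\tau_1)/(2n)\rfloor-N_p$. Let $\bar x$ repeat the cycle from $x_a$ to $x_a$. A second benchmark $x^*$ starts at $x_a$ and does the following.
\begin{itemize}
\item It runs $N$ cycles through equally spaced points of the coordinate segment from $x_a$ to $x_b$.
\item It runs $N_p$ cycles from $x_b$ to $x_b$.
\item It runs the arc of Step~2, and then retraces that arc back and forth until time $T$.
\end{itemize}
Every cycle starts and ends at the same value of $z$, and $z$ is governed by $(v,w)$ alone. Thus $|y^*-\bar y|+|\dot y^*-\dot{\bar y}|\le C/N$ during the first $N$ cycles, and $y^*=\bar y$ during the next $N_p$ cycles.

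Let $r=\bar y$ up to $t_0=2nN$, and $r=y^*$ afterwards. Then $J(x^*,r)\le C/N$, and $r=\bar y$ on $[0,t_0+T_p]$. If a law satisfies \eqref{eq:comp}, Lemma~\ref{lem:fork} gives an admissible $x$ with $x(t_0)=x_a$ and $J(x,r)\le C\Gamma/N$.

The piece of $r$ of duration $2nN_p+\tau_1$ that follows $t_0$ does not depend on $N$. Let $c'$ be the least running cost for tracking this piece admissibly from $x_a$. It is attained, by the compactness property. The piece is the output of the trajectory from $x_a$ that uses the same $(v,w)$ as $x^*$. By Step~2 that trajectory is not admissible, and by Lemma~\ref{lem:unique} no other trajectory from $x_a$ has this output. Hence $c'>0$ and $\Gamma\ge c'N/C$.
\end{proof}

From now on $\varphi$ is flat. Then $k=n-2\ge1$ and $2k-1=2n-5$.

\begin{theorem}\label{th:lower}
Let $\varphi$ be flat, and let $\nu,\tau$ be sufficiently small. There is $c>0$ with the following property. For any $\eps\in(0,1/4]$, $T>0$ and $\delta>0$, a causal law that satisfies \eqref{eq:comp} whenever $J^*_\eps<\delta$ has
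\[
\Gamma\ge c\,\eps^{-(2n-5)} .
\]
In particular, $\Gamma(0,T,0)=\infty$ for every $T>0$.
\end{theorem}
\begin{proof}
Fix $x_0\in\operatorname{int}K$ and $v_0>0$ with $(v_0,0)\in\frac14\mathcal V(x_0)$. Let $w_0>0$ be maximal with $(v_0,w_0)\in\mathcal V(x_0)$, and put $(v_1,w_1)=(1-2\eps)(v_0,w_0)$. A supporting line of $\mathcal V(x_0)$ at $(v_0,w_0)$ is not vertical. Hence, for $x$ near $x_0$ and $(v,w)\in\mathcal V(x)$,
\begin{equation}\label{eq:support}
w\le w_1+C\big(\eps+|v-v_1|+\dist(x,x_0)\big).
\end{equation}

Let $\ell=c_1\rho/\eps$, where $c_1$ is a small constant and $\rho\to0$. In this proof only, the symbol $O(\cdot)$ may depend on $\eps$, $T$ and $\Gamma$. Let $\bar x$ start at $x_0$ and use $(v_1,0)$ on $[0,\tau]$. Let $x^*$ start at $x_0$, use $(v_1,w_1)$ on $[0,\rho+\ell]$, and use $(v_1,0)$ on $[\rho+\ell,\tau]$. Both then retrace their arcs back and forth. They are benchmarks if $\nu\le v_0/2$, $\tau$ is below a fixed threshold, and $\rho$ is small. On $[0,\rho]$ we have
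\begin{equation}\label{eq:offset}
\theta_j^*-\bar\theta_j=w_1v_1^{k-j}\,\frac{t^{k+1-j}}{(k+1-j)!}\ge0 .
\end{equation}
Define $r=\bar y$ on $[0,\rho]$ and $\dot r=\dot y^*$ afterwards. By \eqref{eq:offset},
\[
J(x^*,r)\le C\rho^{2k+1}+O(\rho^{2k+2}).
\]
For small $\rho$, Lemma~\ref{lem:fork} gives an admissible $x$ with $x(\rho)=\bar x(\rho)$ and
\begin{equation}\label{eq:upperJ}
J(x,r)\le C\,\Gamma\rho^{2k+1}.
\end{equation}

Put $Y_j=\theta_j^*-\theta_j$ on $I=[\rho,\rho+\ell]$, where both states are close to $x_0$. There
\[
|\dot e|^2=(v-v_1\cos Y_1)^2+v_1^2\sin^2Y_1 ,
\]
so $|Y_1|+|v-v_1|\le C|\dot e|$. By \eqref{eq:upperJ} and the Cauchy--Schwarz inequality, $\int_I|v-v_1|\dd t=O(\rho^{k+1})$. Now \eqref{eq:support} and \eqref{eq:offset} give
\[
Y_k\ge w_1\rho-C\eps\ell-O(\rho^{k+1})\ge c\rho\quad\text{on }I,
\]
if $c_1$ and then $\rho$ are small. For $j<k$ we have $Y_j(\rho)\ge0$ and $\dot Y_j=v_1Y_{j+1}+(v_1-v)\theta_{j+1}$. Successive integration yields
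\[
Y_1(\rho+t)\ge c\rho\,t^{k-1}-O(\rho^{k+1}),\qquad 0\le t\le\ell .
\]
On the second half of $I$ this is at least $c\rho\ell^{k-1}$. Therefore
\[
J(x,r)\ge c\rho^2\ell^{2k-1}\ge c\,\eps^{-(2k-1)}\rho^{2k+1},
\]
and comparison with \eqref{eq:upperJ} proves the bound. The last assertion follows from $J_0^*\le J^*_\eps$ by letting $\eps\to0$.
\end{proof}

The minimum of \eqref{eq:cost} over all admissible inputs is at most $J_0^*$. So no law of the form \eqref{eq:law}, including the candidate of \cite{source}, is optimal for all references, even up to a constant factor.

We now give a law that attains the order in Theorem~\ref{th:lower}. Let $K'\subset\mathcal O$ be a compact neighborhood of $K$. Put $\mathcal V_\eps(x)=(1-\eps/2)\mathcal V(x)$ and $\nv=(-\sin\theta_1,\cos\theta_1)$. Let $\Pi_x$ be the projection onto the interval of values that $v$ takes on $\mathcal V_\eps(x)$. The speed, an estimate of its sign, and a steering error are
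\begin{equation}\label{eq:ctrl1}
\begin{aligned}
v&=\Pi_x\big(\tv\cdot(\dot y_d+e)\big),\qquad\hat\sigma=\sat(2v/\nu),\\
m&=-\sat\Big(\hat\sigma\,\nv\cdot\Big(\frac{\dot y_d}{\max\{|v|,\nu/2\}}+e\Big)\Big).
\end{aligned}
\end{equation}
The signal $m$ drives a version of Levant's differentiator \cite{levant} in arc length,
\begin{equation}\label{eq:ctrl2}
\dot\zeta_j=v\zeta_{j+1}-l_j|v|\hat\sigma^{j-1}\spow{\zeta_1-m}{(k-j)/k},
\end{equation}
for $j=1,\dots,k$, with $\zeta_{k+1}=0$ and zero initial state. Finally, with $\hat X_j=(\beta\eps)^{k-j}\hat\sigma^{j-1}\zeta_j$,
\begin{equation}\label{eq:ctrl3}
w\in\arg\min\big\{\hat\sigma^{k-1}s(\hat X)\,w:\ (v,w)\in\mathcal V_\eps(x)\big\},
\end{equation}
where ties are broken by the largest value. The function $s$, the gains $l_j$ and the constant $\beta\in(0,1]$ are specified in the appendix and do not depend on $\eps$. Solutions are taken in the sense of Filippov. By convexity, their inputs lie in $(1-\eps/2)\,\mathcal U$. If $x$ reaches $\partial K'$, the input is set to zero from then on.

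\begin{theorem}\label{th:upper}
Let $\varphi$ be flat and $\nu,\tau>0$. There is $C>0$ such that the following holds for all $\eps\in(0,1/4]$ and $T>0$.
\begin{itemize}
\item[(i)] Let $x^*$ be a benchmark whose running cost is at most $\eps^{C}$ on each interval of length at most one. Then every response $x$ of \eqref{eq:ctrl1}--\eqref{eq:ctrl3} from $x^*(0)$ satisfies
\[
J(x,y_d)\le C\eps^{-(2n-5)}J(x^*,y_d).
\]
\item[(ii)] Without any restriction on the size of the cost, $\Gamma(\eps,T,0)\le\eps^{-C}$. This is achieved by a law that does not depend on $T$.
\end{itemize}
\end{theorem}
\smallskip

Theorem~\ref{th:upper} is proved in the appendix. Both laws read the reference only through $y_d$ and $\dot y_d$.

\section{Example}
The steerable axle treated in \cite{source} has $g_1=\sin x^3\,\partial_{x^1}+\cos x^3\,\partial_{x^2}$ and $g_2=\partial_{x^3}$. For $\varphi=(x^1,x^2)$ we get $k=1$, $\mathcal O=\mathcal M$, $\theta_1=\pi/2-x^3$ and $(v,w)=(u^1,-u^2)$. The best ratio at small cost has order $1/\eps$. If the axle pulls $N$ trailers, each hitched at the midpoint of the preceding axle, the midpoint of the last axle is a flat output \cite{trailer}, and the order is $\eps^{-(2N+1)}$.

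For $M=I$, $\bar Q=\lambda I$ and $Q=\lambda^2I$, the feedback of \cite{source} for the axle can be written with $F=\dot y_d+\lambda e$ as
\begin{equation}\label{eq:source}
v=u^1_{\max}\sat\Big(\frac{\tv\cdot F}{u^1_{\max}}\Big),\quad
w=u^2_{\max}\sgn(v\,\nv\cdot F),
\end{equation}
with a singular value of $w$ where $v\,\nv\cdot F=0$. At small cost, it has the best order that a causal law can have.

\begin{proposition}\label{prop:source}
For the steerable axle, Theorem~\ref{th:upper}(i) also holds for the feedback \eqref{eq:source}.
\end{proposition}

The proof is in the appendix. The condition $\nu>0$ cannot be dropped. Consider two smooth references that rest at the initial position for a long time and then leave slowly along different lines. A benchmark that may stop tracks either one at zero cost. A causal law cannot track both exactly, because the heading is continuous.

A common alternative is to track the look-ahead point $\varphi=(x^1+b\sin x^3,\,x^2+b\cos x^3)$ with $b\ne0$. Here $\det(\lie{g_a}\varphi^i)=-b$, so without input bounds a static feedback assigns $\dot y$ freely. However, $k=0$ and (A1)--(A3) hold. By Theorem~\ref{th:nonflat}, with bounded inputs and small $\nu,\tau,\eps$ the ratio for this output is unbounded in $T$, for every finite preview.

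\section{Conclusion}
For the systems and benchmarks considered here, flatness is exactly the property that allows a causal law to stay within a horizon-independent factor of the best planned trajectory for every margin. At small cost, the best factor has order $\eps^{-(2n-5)}$. For arbitrary references we have proved a polynomial bound, by a construction that simulates many copies of the controller, and we have not determined the optimal exponent. Systems with drift or with more than two inputs remain open.

\section*{APPENDIX}
On $\mathbb R^k$ we give the $j$th coordinate the weight $k+1-j$. A function is \emph{homogeneous of degree} $\alpha$ if it is multiplied by $\lambda^\alpha$ under $X_j\mapsto\lambda^{k+1-j}X_j$, $\lambda>0$. Write $X'=(X_1,\dots,X_{k-1})$. The first lemma builds on Korobov's controllability function \cite{korobov}.

\begin{lemma}\label{lem:switch}
There are continuous functions $\Theta(X')\ge0$ and $s(X)$, homogeneous of degree one and smooth for $X'\ne0$ and $X\ne0$ respectively, such that for $X\ne0$
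\begin{itemize}
\item[(a)] $\max\{\Theta,|s|\}>0$ and $\partial_ks\ge1/2$,
\item[(b)] $\sum_{j<k}X_{j+1}\partial_j\Theta\le-c$ whenever $|s|\le\Theta$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k=1$ take $\Theta=0$ and $s=X_1$. For $k\ge2$, write the chain $\dot X_j=X_{j+1}$, $j<k$, as $\dot X'=AX'+bX_k$, and let
\[
G(\Theta)=\int_0^\infty e^{-t/\Theta}e^{-At}bb^{\top}e^{-A^{\top}t}\dd t .
\]
Then $G\succ0$, $\partial_\Theta G\succ0$ and $G_{ij}(\Theta)=\Theta^{2k-1-i-j}G_{ij}(1)$. Differentiating the integrand gives $AG+GA^{\top}=bb^{\top}-G/\Theta$. For $X'\ne0$ the equation
\[
H(X',\Theta):=X'^{\top}G(\Theta)^{-1}X'-\Theta^3=0
\]
has a unique positive root, at which $\partial_\Theta H<0$. This root and $\alpha=-\frac12b^{\top}G(\Theta)^{-1}X'$ are smooth and homogeneous of degree one. We extend both by zero at $X'=0$.

For $X_k=\alpha$, the identity for $G$ gives $2X'^{\top}G^{-1}\dot X'=-\Theta^2$. Hence $\dot\Theta=\Theta^2/\partial_\Theta H\le-2c$, by homogeneity. Since $|\partial_{k-1}\Theta|\le C/\Theta$, there is $\eta\in(0,1]$ such that $\dot\Theta\le-c$ whenever $|X_k-\alpha|\le\eta\Theta$.

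Let $|\alpha|\le C_\alpha\Theta$. Take a smooth cutoff $\phi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$, with $|\phi'|\le2$. Put
\[
s=\eta^{-1}\big(X_k-\alpha\,\phi(\kappa|X_k|/\Theta)\big),\qquad \kappa=\frac1{4(1+C_\alpha)} ,
\]
and $s=X_k/\eta$ for $X'=0$. This function is smooth for $X\ne0$, and $\eta\,\partial_ks\ge1-2\kappa C_\alpha\ge1/2$. This gives (a). If $|s|\le\Theta$, then $|X_k|\le(1+C_\alpha)\Theta$. So $\phi=1$ and $|X_k-\alpha|\le\eta\Theta$, which gives (b).
\end{proof}

Given $L_0>0$ and gains $l_j$, let $\mathcal F(E,\mu)$ be the set of vectors with components
\[
E_{j+1}-l_j\spow{E_1-\mu}{(k-j)/k},\qquad j=1,\dots,k.
\]
Here $E_{k+1}$ ranges over $[-L_0,L_0]$ and $\spow{0}{0}$ over $[-1,1]$. The next lemma is essentially known \cite{levant,czm}. We include a short proof.

\begin{lemma}\label{lem:diff}
There are gains $l_j>0$ and a positive definite $C^1$ function $V=W^{2k+1}$ on $\mathbb R^k$, homogeneous of degree $2k+1$, such that
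\[
\nabla V(E)\cdot f\le-cW(E)^{2k}+C\mu^2\quad\text{for all } f\in\mathcal F(E,\mu).
\]
\end{lemma}
\begin{proof}
We first show by induction on $k$ that $\nabla V\cdot f<0$ can be achieved for $\mu=0$ and $E\neq0$. For $k=1$ take $l_1>L_0$ and $V=|E_1|^3$.

For $k\ge2$, let $l_2',\dots,l_k'$ and $V'(E_2,\dots,E_k)$ belong to order $k-1$, with $V'$ raised to a power so that its degree is $2k+1$. Put $\kappa=l_1^{k/(k-1)}$, $\vartheta=\kappa E_1$, $\eta=\spow{\vartheta}{(k-1)/k}$ and $l_j=l_j'\,l_1^{(k-j)/(k-1)}$. The inclusion $\dot E\in\mathcal F(E,0)$ becomes
\[
\dot\vartheta=\kappa(E_2-\eta),\qquad
\dot E_j=E_{j+1}-l_j'\spow{\eta}{(k-j)/(k-1)}
\]
for $j\ge2$. Take
\[
V=V'+\big|\vartheta-\spow{E_2}{k/(k-1)}\big|^{(2k+1)/k}.
\]
In the variables $(\vartheta,E_2,\dots,E_k)$, the largest derivative of $V$ has the form $-\kappa P_1+P_2$, with $P_1,P_2$ independent of $\kappa$. The function $P_1\ge0$ is continuous and vanishes only where $\eta=E_2$. The function $P_2$ is upper semicontinuous. Where $\eta=E_2$, it is the largest derivative of $V'$ in order $k-1$, which is negative off the origin. Thus $-\kappa P_1+P_2<0$ on the compact set $\{V=1\}$ for large $\kappa$. Homogeneity completes the induction.

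By upper semicontinuity, $\nabla V\cdot f\le-c$ holds on $\{V=1\}$ for all $|\mu|\le\mu_0$, with some $\mu_0>0$. Giving $\mu$ the weight $k$, we obtain the claim for $|\mu|\le\mu_0W^k$. For $|\mu|>\mu_0W^k$, homogeneity gives $|\nabla V\cdot f|+W^{2k}\le C\mu^2$.
\end{proof}

In the law \eqref{eq:ctrl1}--\eqref{eq:ctrl3} we use the function $s$ of Lemma~\ref{lem:switch} and the gains of Lemma~\ref{lem:diff} for $L_0=2\bar w/\nu$, where $\bar w$ bounds $|w|$ on $\mathcal V(x)$, $x\in K'$. Given a benchmark $x^*$, put
\begin{gather*}
e^*=y_d-y^*,\qquad d=|e^*|+|\dot e^*|,\\
p=y-y^*,\qquad\gamma=\eps^{-(2k-1)} .
\end{gather*}

\begin{proposition}\label{prop:local}
There is $C_0$ such that the following holds with $\delta=\eps^{C_0}$. Start \eqref{eq:ctrl1}--\eqref{eq:ctrl3} at time $t_0$, with $d_0:=\dist(x(t_0),x^*(t_0))\le\delta$. Suppose that $\int d^2\dd t\le\delta$ on each subinterval of $[t_0,t_1]$ of length at most one. Then $x$ stays in $\operatorname{int}K'$ on $[t_0,t_1]$, and
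\begin{equation}\label{eq:local}
|p(t_1)|^2+\!\int_{t_0}^{t_1}\!\!\big(|e|^2+|\dot e|^2\big)\dd t
\le C\gamma\Big(d_0^2+\!\int_{t_0}^{t_1}\!\!d^2\dd t\Big).
\end{equation}
\end{proposition}
\begin{proof}
Write $v^*=\sigma a$ with $\sigma=\pm1$ and $a\ge\nu$. Let $Z_j=\theta_j-\theta_j^*$ and $h=\beta\eps$, and define
\begin{gather*}
S_1=Z_1+\sigma\,\nv\cdot p,\qquad S_j=\sigma^{j-1}Z_j\quad(j\ge2),\\
X_j=h^{k-j}S_j,\qquad E_j=\sigma^{j-1}\zeta_j-S_j,\\
q=|p|+|S_1|,\qquad R=\max\{\Theta(X'),|s(X)|,\Lambda W(E)\}.
\end{gather*}
The constant $\Lambda$ is chosen so large that
\begin{equation}\label{eq:sign}
|s(X)|=R>0,\ \hat\sigma=\sigma\quad\Longrightarrow\quad s(\hat X)s(X)>0 .
\end{equation}
To see that this is possible, note that $\hat X_j-X_j=h^{k-j}E_j$ with $h\le1$. By homogeneity we may assume $R=1$. Then $X$ lies in a fixed compact set and $|E|\le C/\Lambda$, so uniform continuity of $s$ gives \eqref{eq:sign}.

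In Steps 1--3 we assume that $\dist(x,x^*)$, $q$, $R$ and $|\zeta|$ are below a sufficiently high fixed power of $\eps$. Step~4 justifies this. The constants in $O(\cdot)$ are independent of $\eps$. Since $B^{-1}$ is smooth, there is $c_0>0$ with
\begin{equation}\label{eq:margin}
(v^*,w^*)+[-c_0\eps,c_0\eps]^2\subset\mathcal V_\eps(x).
\end{equation}

\emph{Step 1: error equations between reversals.} The argument of $\Pi_x$ is $v^*\cos Z_1-\tv\cdot p+O(d)$. The map $\Pi_x$ is 1-Lipschitz and, by \eqref{eq:margin}, fixes $v^*\cos Z_1-\tv\cdot p$. Hence
\begin{equation}\label{eq:v}
v=v^*\cos Z_1-\tv\cdot p+O(d)=v^*+O(q+d).
\end{equation}
It follows that
\begin{align*}
\dot p&=(v-v^*\cos Z_1)\tv+v^*\sin Z_1\,\nv\\
&=-(\tv\cdot p)\tv-a(\nv\cdot p)\nv+O(|S_1|+d+|p|^3),
\end{align*}
and therefore
\begin{equation}\label{eq:p}
|\dot p|\le C(q+d),\quad\tfrac{\dd}{\dd t}|p|^2\le-c|p|^2+C(S_1^2+d^2).
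\end{equation}

Let $\mu=m-S_1$. If $d$ is below a fixed constant, then $|v-v^*|\le\nu/2$ and $\hat\sigma=\sigma$. In that case $m=\sat\big((a/|v|)\sin Z_1+\sigma\,\nv\cdot p+O(d)\big)$. For larger $d$ we use only that $m$ and $\hat\sigma$ are bounded. In both cases
\begin{equation}\label{eq:mu}
|\mu|\le C(d+q^2),\qquad|\hat\sigma-\sigma|\le Cd .
\end{equation}

For $j<k$ we have $\dot Z_j=v^*Z_{j+1}+(v-v^*)\theta_{j+1}$. Moreover, $\frac{\dd}{\dd t}(\nv\cdot p)=O(q+d)$. With $\omega=\sigma^{k-1}(w-w^*)$, this gives $\dot S_j=aS_{j+1}+O(q+d)$ for $j<k$ and $\dot S_k=\omega+O(q+d)$. Using \eqref{eq:ctrl2}, \eqref{eq:v}, \eqref{eq:mu} and $|\omega|\le aL_0$, we obtain
\begin{equation}\label{eq:err}
\begin{aligned}
\dot X_j&=haX_{j+1}+O(q+d)\qquad(j<k),\\
\dot X_k&=\omega+O(q+d),\\
\dot E&\in a\,\mathcal F(E,\mu)+O(q+d).
\end{aligned}
\end{equation}

\emph{Step 2: the steering error.} Let $\Phi=R^{2k+1}$. We claim that, almost everywhere,
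\begin{equation}\label{eq:Phi}
\dot\Phi\le-c\eps R^{2k}+C(d^2+q^4)+CR^{k+1}(q+d).
\end{equation}
The function $\Phi$ is the maximum of three $C^1$ functions of degree $2k+1$. Almost everywhere, its time derivative equals that of any function attaining the maximum, and it vanishes where $R=0$. The $j$th partial derivatives of these functions are $O(R^{k+j})$. So the remainders in \eqref{eq:err} contribute at most the last term of \eqref{eq:Phi}, and we omit them below.

If $R=\Theta$, Lemma~\ref{lem:switch}(b) gives $\dot\Phi\le-chR^{2k}$.

If $R=\Lambda W$, Lemma~\ref{lem:diff} and \eqref{eq:mu} give $\dot\Phi\le-cR^{2k}+C(d^2+q^4)$.

If $R=|s|$ and $d\le c'\eps$, with $c'$ small, then $\hat\sigma=\sigma$ and $|v-v^*|\le c_0\eps$. By \eqref{eq:margin}, both values $w^*\pm c_0\eps$ are feasible in \eqref{eq:ctrl3}. By \eqref{eq:sign}, the minimizer satisfies $\omega\sgn s(X)\le-c_0\eps$. This also holds at nearby states, so it is preserved by the Filippov regularization. The sum $\sum_{j<k}X_{j+1}\partial_js$ has degree zero and is bounded. Hence
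\[
\tfrac{\dd}{\dd t}|s|\le-c_0\eps/2+C\beta\eps\le-c_0\eps/4,
\]
where we now fix $\beta$ small enough. Thus $\dot\Phi\le-c\eps R^{2k}$.

If $R=|s|$ and $d>c'\eps$, boundedness of $\omega$ gives $\dot\Phi\le CR^{2k}$. Since $R^k\le\eps$, this is at most $-\eps R^{2k}+Cd^2$. This proves \eqref{eq:Phi}.

\emph{Step 3: a storage function.} At a reversal, $S_1$ and $E_1$ jump by at most $2|p|$, and the other components of $S$ and $E$ keep their modulus. By homogeneity, the values before and after the reversal satisfy $R^+\le C(R^-+|p|^{1/k})$. So $\Phi+|p|^{2+1/k}$ grows at most by a factor $C_2\ge1$.

Let $\chi(t)=C_2$ before the first reversal. At each reversal, reset $\chi$ to one, let it increase linearly to $C_2$ during the time $\tau$, and then keep it constant. The function
\[
\Psi=|p|^2+C_1\gamma\,\chi(t)\big(\Phi+|p|^{2+1/k}\big)
\]
does not increase at reversals.

Put $D=|p|^2+\gamma\eps R^{2k}$. From $|S_1|=h^{1-k}|X_1|\le C\eps^{1-k}R^k$ we get
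\[
S_1^2\le C\gamma\eps R^{2k},\qquad q^2+R^{2k}\le CD .
\]
Choose $C_1$ so large that the negative term of \eqref{eq:Phi} absorbs the term $CS_1^2$ of \eqref{eq:p}. The other terms are controlled by
\begin{align*}
R^{k+1}(q+d)&\le CR\,(D+d^2),\\
\tfrac{\dd}{\dd t}|p|^{2+1/k}&\le C|p|^{1/k}(D+d^2),\\
\dot\chi\,\big(\Phi+|p|^{2+1/k}\big)&\le C\big(R+|p|^{1/k}\big)D .
\end{align*}
Altogether,
\[
\dot\Psi\le-cD+C\gamma d^2+C\gamma\big(R+q^2+|p|^{1/k}\big)D .
\]
Our smallness assumption lets us absorb the last term, and it also gives $\Psi\le CD$. Therefore
\begin{equation}\label{eq:diss}
\dot\Psi\le-cD+C\gamma d^2,\qquad\Psi\le CD .
\end{equation}

\emph{Step 4: smallness is preserved.} The map $z$ is uniformly bi-Lipschitz on balls of a fixed radius around the points of $K$. Also, $|S|+|\zeta|\le Ch^{-k}R$ for $R\le1$. Hence there is $C_3$ such that the smallness assumption persists, by continuity of $x$, as long as $\Psi\le\eps^{C_3}$.

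At time $t_0$ we have $\zeta=0$ and $R\le Cd_0^{1/k}$, so $\Psi(t_0)\le C\gamma d_0^2$. As long as $\Psi\le\eps^{C_3}$, \eqref{eq:diss} gives
\[
\Psi(t)\le\Psi(t_0)+C\gamma\int_{t_0}^te^{-c(t-t')}d(t')^2\dd t'\le C\gamma\delta .
\]
For large $C_0$ this is less than $\eps^{C_3}/2$. Thus the assumption holds on all of $[t_0,t_1]$, and $x$ stays in $\operatorname{int}K'$. Finally, $e=e^*-p$ and \eqref{eq:p} give $|e|^2+|\dot e|^2\le C(D+d^2)$. Integrating \eqref{eq:diss} proves \eqref{eq:local}.
\end{proof}

\smallskip
\noindent\emph{Proof of Theorem~\ref{th:upper}.}
Part (i) follows from Proposition~\ref{prop:local} with $d_0=0$ and from $|e(T)|\le|p(T)|+|e^*(T)|$.

For part (ii), increase $C_0$ so that the right-hand side of \eqref{eq:local} is less than one whenever $d_0\le\delta$ and $\int_{t_0}^{t_1}d^2\dd t\le\delta$. Fix a $\delta$-net in $K$ with $P\le C\delta^{-n}$ points. We use phases, as in algorithms for task systems \cite{bls}, together with the classical pursuit strategy of following a track at higher speed.

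A \emph{copy} is a simulation of \eqref{eq:sys} under the law \eqref{eq:ctrl1}--\eqref{eq:ctrl3}. It \emph{expires} when it reaches $\partial K'$, or when its accumulated $\int(|e|^2+|\dot e|^2)\dd t$ reaches one. The first phase has a single copy, started at $x_0$. When all copies of a phase have expired, the next phase starts one copy at every point of the net. For a smooth reference on $[0,T]$, the lifetimes of the copies are bounded below, so there are finitely many phases.

During the first phase, the plant applies the input of the single copy. Afterwards it repeats the following \emph{attempt}.
\begin{itemize}
\item It selects a copy that has not expired and steers to the state which that copy has at the moment of selection. By the Chow--Rashevskii theorem, this takes a fixed time $t_D$ and stays in a fixed compact set.
\item It follows the recorded path of the copy, accelerated by the factor $(1-\eps/2)^{-1}$. This is admissible, because the system is driftless and the copy uses inputs in $(1-\eps/2)\,\mathcal U$. The lag vanishes within the time $2t_D/\eps$.
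\item From then on, it applies the input of the copy.
\end{itemize}
The attempt ends as soon as the initial transfer is complete and the copy has expired. The plant is then in $K'$, so the next attempt can begin. Each copy is selected at most once. This law is causal and does not depend on $T$.

Let $x^*$ be any benchmark from $x_0$, and put $I^*=\int_0^Td^2\dd t$. If $I^*\le\delta$, the first copy does not expire, and \eqref{eq:local} gives the result.

Now let $I^*>\delta$. Each phase contains a copy that starts within distance $\delta$ of $x^*$. By Proposition~\ref{prop:local}, each completed phase therefore has $\int d^2\dd t>\delta$. So at most $1+PI^*/\delta\le2PI^*/\delta$ copies are started. While the plant moves together with a given copy, it accumulates a running cost of at most $C$. The remaining time is at most $C/\eps$ per attempt. During that time $|e|^2+|\dot e|^2\le C(1+d^2)$, since $x$ and $x^*$ stay in a fixed compact set. For the same reason, $|e(T)|^2\le C(1+|e^*(T)|^2)$. Hence
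\begin{align*}
J(x,y_d)&\le C\Big(\frac{P}{\eps\delta}\,I^*+|e^*(T)|^2\Big)\\
&\le C\eps^{-1}\delta^{-n-1}J(x^*,y_d).
\end{align*}
Since $\delta=\eps^{C_0}$ and $\eps\le1/4$, this proves (ii). \hfill$\blacksquare$

\smallskip
\noindent\emph{Proof of Proposition~\ref{prop:source}.}
We follow the proof of Proposition~\ref{prop:local} with $k=1$ and without $\zeta$. Let $R$ be the distance from $\sin Z_1$ to the segment
\[
\Sigma=\{-\sigma\lambda\,(\nv\cdot p)/a':\ \nu\le a'\le u^1_{\max}\},
\]
and put $q=|p|+R$. As in \eqref{eq:v}, $v=v^*\cos Z_1-\lambda\,\tv\cdot p+O(d)$. For some $a'\in[\nu,u^1_{\max}]$ we thus have
\[
\dot p=-\lambda(\tv\cdot p)\tv-\lambda(a/a')(\nv\cdot p)\nv+O(R+d).
\]
So \eqref{eq:p} holds with $R$ in place of $S_1$. Moreover,
\[
\sigma\,\nv\cdot F=-a\big(\sin Z_1+\sigma\lambda\,(\nv\cdot p)/a\big)+O(d).
\]
If $R>Cd$, then $\sgn v=\sigma$, and \eqref{eq:source} moves $\sin Z_1$ towards $\Sigma$ at a rate of at least $c\eps$. If $R\le Cd$, we use only that this rate is bounded. The endpoints of $\Sigma$ move at speed $O(q+d)$. In both cases, $\Phi=R^3$ satisfies \eqref{eq:Phi}. At a reversal, $R^+\le R^-+C|p|$. Since $|Z_1|\le Cq$, Steps~3 and~4 apply with $R$ in place of $|S_1|$. \hfill$\blacksquare$

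\end{document}
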